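# Near-Optimality and a Depth Hierarchy of Layered Controllers for Smooth Stochastic Plants on Fast Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited computation is a common reason for building controllers in layers. We ask how layered controllers compare with everything else that the same processor could run. We consider fully observed control-affine plants with $n$ states, $m$ inputs, nondegenerate additive noise, quadratic input cost, and a smooth, contracting optimal closed loop, as the processor speed tends to infinity. We bound from below the performance gap of every real-time program, including nonlinear, randomized, and event-triggered ones, in terms of the cost of approximating the optimal feedback gain. Given a sufficiently efficient solver for the optimal policy, a controller with $O(\log mn)$ periodic layers attains this bound within a factor $O(\log^2 mn)$, for every such plant and every instruction set containing basic arithmetic and branching. Depth is also necessary. For every $L$, there are single-input LQR problems on which $L$ layers, either all memoryless or all with fixed sensors, lose a factor $\Omega(n^{1/L}/L^2)$ against $L+1$ layers. The exponent is sharp. For LQR and linear straight-line programs with a small gap, we also prove near-optimality of layering at finite speed, with no explicit dependence on dimension.

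## 1. Introduction

A processor can return a crude control action quickly or an accurate one late. Verhoek and Matni [1] formalize this tension as a *Design Meta-Problem* (DMP), which selects the model order, sampling time, horizon, and solver accuracy of one feedback loop under a real-time budget. They propose extending the DMP to layered control architectures, with new layers introduced when a single one does not suffice.

Such an extension needs a benchmark. The DMP bounds the performance gap of one family of designs from above, so it cannot tell whether poor performance is due to the processor or to the architecture. We provide the benchmark by bounding the gap of all programs from below. We then show that layered controllers nearly attain it, and determine how many layers this takes.

*Related work:* Matni, Ames, and Doyle [2] set out the goal of a quantitative theory of layering. Guarantees for prescribed layered structures appear in [3, 4], and [5] gives a near-optimal decomposition for two prescribed time scales. The closest optimality result is that of Nakahira et al. [6] (see also [7]), where two layers are optimal for a scalar plant with two given delayed and quantized channels. Other work limits communication [8] or postulates a curve relating processing delay to accuracy [9]. Here the processor may compute anything in any order, and the time scales are part of the solution.

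Our arguments borrow several ideas. Fast linear feedback beneath a slow optimizer appears in multi-level iterations for model predictive control [10, 11]. Our telescoping sum and square-root allocation parallel multilevel Monte Carlo [12] and period assignment for control tasks [13]. Counting the operations performed since an input arrived is reminiscent of the chronogram method [14]. The lower bound in Proposition 1 adapts a standard age-of-information argument [15].

*Contributions:* Let $F$ be the processor speed and $S:=3mn$. Under the regularity conditions of §2, and as $F\to\infty$, every program has gap at least $(\Gamma/3-o(1))/F$, for a constant $\Gamma$ determined by the plant and the instruction set (Theorem 1). Given a solver satisfying Assumption 2, a planner and $L$ feedback layers come within a factor $192L^2S^{1/L}$ of this bound (Theorem 2 and Corollary 1). For linear plants with quadratic cost, the planner is unnecessary and the exponent $1/L$ is sharp (Theorem 3). Theorem 4 is a finite-speed counterpart for linear straight-line programs. We know of no earlier comparison between layered controllers and all programs of a given speed.

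*Notation:* We write $\|u\|_R^2=u^\top Ru$ and $\langle a_t\rangle=\limsup_{T\to\infty}\frac1T\int_0^Ta_t\,dt$. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms. Proofs are collected in the appendices.

## 2. Problem Formulation

Consider the plant and average cost
$$
dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sigma\,dW_t,\quad x_0=0,\qquad J=\big\langle\mathbb E[c(x_t)+\|u_t\|_R^2]\big\rangle, \tag{1}
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $R\succ0$, and $W$ is a standard Brownian motion. Let $\Sigma=\sigma\sigma^\top$. Unlike [1], we include persistent noise and omit state and input constraints. Without noise, a program could replay an input computed offline.

**Assumption 1.**

(i) $f$ is Lipschitz, $g$ is bounded and Lipschitz, and $\sigma$ is invertible.

(ii) There are $J^\star\in\mathbb R$ and $V\in C^2$ with bounded Hessian such that
$$J^\star=\min_u\{c+\|u\|_R^2+\nabla V^\top(f+gu)\}+\tfrac12\operatorname{tr}(\Sigma\nabla^2V).$$
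The minimizer $\pi^\star(x)$ is $C^2$, with bounded first and second derivatives.

(iii) For some $\Pi\succ0$ and $\lambda>0$, the closed loop $f^\star=f+g\pi^\star$ satisfies $(x-x')^\top\Pi(f^\star(x)-f^\star(x'))\le-\lambda\|x-x'\|_\Pi^2$ for all $x,x'$.

Condition (iii) is a quadratic version of the incremental input-to-state stability used in [1]. It gives the optimal closed loop a unique invariant law $\mu$, with finite second moment. Every stabilizable LQR problem with positive definite weights and invertible $\sigma$ satisfies Assumption 1.

### 2.1 Computation Model

The processor runs in ticks of length $h=1/F$. It has countably many real registers $\mathsf r,\mathsf r',\dots$, whose initial contents may be random but are independent of $W$. Its instructions are as follows, where the $c_i$ are constants in the code.

1. **Read** (one tick). Set $\mathsf r\leftarrow c_1x_j(kh)+c_2$, for a time $kh$ no later than the start of the tick.
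2. **Write** (one tick). Add $c_1\mathsf r+c_2$ to $u_i$ on an interval $[kh,k'h)$, $k'\le\infty$, that begins no earlier than the end of the tick. The input $u$ is the sum of all writes.
3. **Arithmetic** (one tick). Assign to $\mathsf r$ the value $c_1\mathsf r'+c_2\mathsf r''+c_3$, the product $\mathsf r'\mathsf r''$, or the saturation of $\mathsf r'$ to $[c_1,c_2]$.
4. **Further instructions.** These are a sign test, together with any collection of Borel operations and finitely valued Borel tests on finitely many registers. Each operation assigns one register. Each instruction has an arbitrary fixed duration of at least one tick.

Sampling and holding are thus done by buffered hardware, as in time-triggered implementations [16]. An instruction fetches its operands in its first tick, takes effect after its last, and may be suspended in between.

A *program* is a possibly infinite tree with one node per tick, which branches when a test completes. It is *stabilizing* if $\sup_t\mathbb E\|x_t\|^2<\infty$ and $\mathbb E\int_0^T\|u_t\|^2dt<\infty$ for all $T$. Its *performance gap* is $\mathcal E=J-J^\star$ if it is stabilizing, and $\infty$ otherwise.

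A *routine of length $s$* is a tree of depth at most $s$ with deterministic initial registers. Its reads access a fixed vector $z\in\mathbb R^n$, and its writes add up to a vector $\Psi(z)\in\mathbb R^m$.

For nonlinear plants, the upper bounds need a way to compute the optimal policy.

**Assumption 2.** For each $\varepsilon\in(0,1)$, a routine of length $O(\varepsilon^{-1/2})$ with input $x$ leaves in its registers values $\hat\pi(x)$ and $\hat K(x)$ satisfying $\|\hat\pi(x)-\pi^\star(x)\|\le\varepsilon(1+\|x\|)$ and $\|\hat K(x)-D\pi^\star(x)\|\le\varepsilon$, for all $x$.

Any solver whose cost is polynomial in $\log(1/\varepsilon)$ meets this requirement.

### 2.2 Layered Controllers

**Definition 1.** An *$L$-layer controller* is a program made of $L$ periodic tasks with periods $\tau_l=p_lh$, where $p_1\le\dots\le p_L$ are integers. The job of layer $l$ released at time $k\tau_l$ obeys three rules.

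- It executes within $[k\tau_l,(k+1)\tau_l]$.
- Its result consists of a contribution to $u$ and a message of register contents and test outcomes. The result is held during $[(k+1)\tau_l,(k+2)\tau_l)$.
- It may use the index $k$, samples taken up to $k\tau_l$, and the messages of layers $l'>l$ held at $k\tau_l$. No other data passes between jobs.

The receding horizon controller of [1], with its computation delay included, has one layer.

**Remark 1.** These layers are memoryless. Some restriction is needed for depth to have a meaning, since one task with unrestricted memory and sensor access could emulate a scheduler. Theorem 3 also covers layers with memory and fixed sensors.

### 2.3 Problem Statement

Let $\mathcal E^\star(F)$ be the infimum of the gap over all programs at speed $F$, and $\mathcal E_L(F)$ the infimum over $L$-layer controllers. We want to characterize $\mathcal E^\star(F)$ and to find how large $L$ must be for $\mathcal E_L(F)$ to approach it.

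## 3. A Lower Bound for Every Program

We begin with the standard expression of the gap as a tracking error. Write $v_t=u_t-\pi^\star(x_t)$ and $b_t=f(x_t)+g(x_t)u_t$.

**Lemma 1.** Under Assumption 1, every stabilizing program satisfies $\mathcal E=\langle\mathbb E\|v_t\|_R^2\rangle$. Moreover, for a plant-dependent $C$ and every Lipschitz $\varphi$,
$$
\langle\mathbb E\|b_t\|^2\rangle\le C(1+\mathcal E),\qquad \Big\langle\Big|\mathbb E\varphi(x_t)-\int\varphi\,d\mu\Big|\Big\rangle\le C\operatorname{Lip}(\varphi)\sqrt{\mathcal E}.
$$

### 3.1 The Computation Profile

Over a short interval, the optimal action changes by approximately $D\pi^\star(x)$ times a Gaussian vector. The following quantity measures how well a given number of ticks can follow that change.

**Definition 2.** For $K\in\mathbb R^{m\times n}$ and $Z\sim\mathcal N(0,\Sigma)$, let
$$
e(K,s)=\inf_{y,\Psi}\ \mathbb E\|KZ-y-\Psi(Z)\|_R^2,
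$$
where $y\in\mathbb R^m$ and $\Psi$ is a bounded function computed by a routine of length $s$. The *computation profile* of the plant and its *peak* are
$$
\bar e(s)=\int e(D\pi^\star(x),s)\,\mu(dx),\qquad \Gamma=\max_{s=0,1,2,\dots}(s+1)\,\bar e(s).
$$

Let $|K|=\|R^{1/2}K\sigma\|_{\rm F}$. Then $e(K,0)=|K|^2$, and $\sqrt{e(\cdot,s)}$ is 1-Lipschitz in this norm. The profile is nonincreasing. It vanishes at $S=3mn$, because a routine can read each coordinate, saturate it at an arbitrarily high level, and perform $mn$ writes.

### 3.2 Bounding the Performance Gap

A program has had little time to process recent noise, however much it computed beforehand.

**Definition 3.** Let $q\ge1$ and $s\ge0$ be integers. A program is *$(q,s)$-limited* if the following holds for almost every $t>qh$, all initial register contents, and every continuous path $\xi$. When the program is run on the state path $r\mapsto\xi_r+(r-t+qh)_+z$, the map $z\mapsto u_t$ is a constant plus the output of a routine of length $s$.

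**Lemma 2.** Let Assumption 1 hold and fix $(q,s)$. Along any sequence of $(q,s)$-limited programs with speeds $F\to\infty$,
$$\liminf F\mathcal E\ge q\,\bar e(3s).$$

Every program is $(s+1,s)$-limited for every $s$, which yields the lower bound.

**Theorem 1.** Under Assumption 1, for every instruction set of §2.1,
$$\liminf_{F\to\infty}F\,\mathcal E^\star(F)\ge\Gamma/3 .$$

## 4. The Layered Design Meta-Problem

The lower bound suggests giving each layer the noise of one range of ages. Take periods that divide one another, with layer $L+1$ acting as a planner. At time $t$, the result held by layer $l$ comes from the job released at
$$t_l=\tau_l(\lfloor t/\tau_l\rfloor-1).$$
With $\Delta_l=t_l-t_{l+1}\ge0$, we apply
$$
u_t=\underbrace{\hat\pi(x_{t_{L+1}})}_{\text{planner}}+\underbrace{\hat K\,(x_{t_L}-x_{t_{L+1}})}_{\text{layer }L}+\sum_{l<L}\underbrace{\sqrt{\Delta_l}\,\Psi_l\Big(\frac{x_{t_l}-x_{t_{l+1}}}{\sqrt{\Delta_l}}\Big)}_{\text{layer }l}. \tag{2}
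$$
Terms with $\Delta_l=0$ are zero. The planner supplies the gain $\hat K$ and selects an approximation $\Psi_l$ of it that takes $O(s_l)$ ticks. Each layer corrects for the motion that the layer above has not yet seen.

Noise that is too recent for layer $l$ has variance of order $\tau_l$ and is handled with error $\bar e(s_{l-1})$. Up to constants, this gives the layered DMP
$$
\underset{s_l,\ \tau_l}{\text{minimize}}\ \sum_{l=1}^L\tau_l\,\bar e(s_{l-1})\quad\text{s.t.}\quad\sum_{l=1}^L\frac{s_l}{\tau_l}\le F,\qquad 0=s_0<s_1\le\dots\le s_L=S. \tag{3}
$$
By Cauchy–Schwarz, the best periods are $\tau_l\propto\sqrt{s_l/\bar e(s_{l-1})}$. Choosing the $s_l$ is then a shortest path problem with edge lengths $\sqrt{s_l\,\bar e(s_{l-1})}$. The next theorem shows that the value of (3) is attained in closed loop, up to a universal constant.

**Theorem 2.** Let Assumptions 1 and 2 hold. For all integers $0=s_0<s_1\le\dots\le s_L=S$,
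$$
\limsup_{F\to\infty}F\,\mathcal E_{L+1}(F)\le64\Big(\sum_{l=1}^L\sqrt{s_l\,\bar e(s_{l-1})}\Big)^2. \tag{4}
$$
If $\pi^\star$ is linear, the same bound holds for $\mathcal E_L$, without Assumption 2.

Choose $s_l=\lfloor S^{l/L}\rfloor$ for $l\ge1$. Then $s_l\le S^{1/L}(s_{l-1}+1)$, so every summand in (4) is at most $(S^{1/L}\Gamma)^{1/2}$. Together with Theorem 1, this gives the central result.

**Corollary 1.** Let Assumptions 1 and 2 hold. For every instruction set of §2.1 and every $L\ge1$,
$$
\limsup_{F\to\infty}F\,\mathcal E_{L+1}(F)\ \le\ 64L^2S^{1/L}\,\Gamma\ \le\ 192L^2S^{1/L}\,\liminf_{F\to\infty}F\,\mathcal E^\star(F).
$$
For $L=\lceil\log_2S\rceil$, the last factor is at most $384\lceil\log_2S\rceil^2$. If $\pi^\star$ is linear, $\mathcal E_{L+1}$ may be replaced by $\mathcal E_L$.

When $\Gamma>0$, both gaps have order $1/F$, so the factor can also be read as an overhead in processor speed. The cost of the solver appears in neither bound. It affects only how large $F$ must be before the asymptotics apply.

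**Remark 2.** We do not charge for code size or offline design, and finding the best routines may be hard. If tests take more than $S$ ticks, the routines that matter cannot branch, and $\bar e$ is an approximate circuit complexity. Corollary 1 holds without our having to evaluate it.

## 5. Compute Constrained LQR

We now take $f(x)=Ax$, $g=B$, and $c(x)=x^\top Qx$, with $(A,B)$ stabilizable, $Q\succ0$, and $\sigma$ invertible. The optimal policy is $\pi^\star(x)=Kx$.

### 5.1 A Strict Depth Hierarchy

A *dynamic $L$-layer controller* has the timing of Definition 1. Its layers may keep arbitrary state and use the held messages of all other layers, but layer $l$ reads only a fixed set of at most $p_l$ sensors. This class includes linear time-invariant layers that read each of their sensors once per period.

**Theorem 3.** For all integers $L\ge1$ and $d\ge2$, there is a controllable single-input LQR problem with $n=1+d+\dots+d^L$ states, $\Sigma=I$, and all open-loop and optimal closed-loop poles in $[-4,-1]$, such that, for every instruction set of §2.1,
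$$
\liminf_{F\to\infty}F\,\mathcal E_L(F)\ge\frac{n^{1/L}}{144},\qquad \limsup_{F\to\infty}F\,\mathcal E_{L+1}(F)\le768(L+1)^2 .
$$
The lower bound also holds for dynamic $L$-layer controllers.

At every depth, one more layer can therefore be worth a polynomial factor in processor speed. Since $S=3n$ here, the exponent $1/L$ in the linear case of Corollary 1 is sharp. Order $\log S/\log\log S$ layers are sufficient, and in the worst case necessary, to come within a polylogarithmic factor of the best program. The poles of these plants differ by a factor of at most four, so the need for many time scales comes from the cost of evaluating the feedback.

### 5.2 An Explicit Law for One Input

With one input and isotropic noise, the logarithmic loss disappears and the optimum has a closed form.

**Proposition 1.** Let $m=1$, $R=1$, $\Sigma=I$, and $K=-k^\top$. For $L=\lceil\log_2(n+1)\rceil$ and a universal constant $C$,
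$$
\tfrac12\|k\|_1^2\le\liminf_{F\to\infty}F\,\mathcal E^\star(F)\le\limsup_{F\to\infty}F\,\mathcal E_L(F)\le C\|k\|_1^2 .
$$
If no entry of $k$ vanishes, then $\liminf_{F\to\infty}F\,\mathcal E_1(F)\ge n\|k\|_2^2/9$.

### 5.3 Finite Processor Speed

In the numerical example of [1], the full-order design does not fit on the processor. To reach such regimes, we restrict attention to *linear straight-line programs*. These use only reads, writes, and affine arithmetic, and have deterministic initial registers. They may have any amount of memory and any time variation.

Assume $K\ne0$. Let $e_{\rm lin}(s)$ be the infimum of $|K-K'|^2$ over matrices $K'$ computed by routines of this kind with length $s$. Put
$$
\bar A=\sigma^{-1}(A+BK)\sigma,\quad\bar B=\sigma^{-1}BR^{-1/2},\quad\omega=\|\bar A\|,\quad\beta=\|\bar B\|^2 .
$$
Choose $\kappa\ge1$ and $\alpha>0$ with $\|e^{\bar At}\|\le\kappa e^{-\alpha t}$ for $t\ge0$, so that $\alpha\le\omega$. Define
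$$
\chi=\frac{\kappa^2\omega}{\alpha},\qquad D(F)=\int_0^{1/(4\omega)}e_{\rm lin}(\lfloor aF\rfloor)\,da .
$$

**Theorem 4.** There are universal constants $c_0\in(0,1)$ and $C$ with the following properties. Let $F\ge\omega$ and $L=\max\{1,\lceil\log_2\min(S,F/\omega)\rceil\}$.

(i) Every linear straight-line program at speed $F$ has $\mathcal E\ge\frac18\min\{D(F),\omega/\beta\}$.

(ii) If $D(F)\le c_0\alpha/(\beta\chi)$, some linear $L$-layer controller at speed $12LF$ has $\mathcal E\le C\chi D(F)$.

Consequently, if a linear straight-line program at speed $F$ has gap $\epsilon\le c_0\alpha/(8\beta\chi)$, then an $L$-layer controller at speed $12LF$ has gap at most $8C\chi\epsilon$.

The speed overhead is a single logarithm, bounded in terms of $F/\omega$ however large the plant is. The result applies even when $S\gg F/\omega$, so that a dense evaluation of $Kx$ takes many closed-loop time constants.

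## 6. Conclusions and Outlook

For smooth stochastic plants with a contracting optimal closed loop and a suitable solver, the computation profile determines the best performance of a fast processor up to logarithmic factors. Logarithmically many periodic, memoryless layers attain that performance up to the same factors. No fixed number of such layers does so for all plants.

Three questions remain open. First, we do not know whether the logarithmic factors are necessary, although Proposition 1 removes them in one case. Second, outside the linear setting of Theorem 4, we have not quantified how large $F$ must be. Third, constraints and partial observation change the short-time behavior of the optimal action and will require a different profile.

## Appendix A. Proofs

Constants $C$ may depend on the plant and on the parameters fixed in each proof, but not on $t$ or $F$. Let $\mathcal F_t$ be generated by the initial registers and the noise up to time $t$. We use two estimates on an interval $[t_0,t]$.

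First, apply Taylor's theorem to the Brownian part of the state increment and the Lipschitz bound to its drift part. This gives
$$
\big\|\pi^\star(x_t)-\pi^\star(x_{t_0})-D\pi^\star(x_{t_0})(x_t-x_{t_0})\big\|\le C\|W_t-W_{t_0}\|^2+C\int_{t_0}^t\|b_r\|\,dr. \tag{5}
$$

Second, let $\mathbb P$ be the true joint law of the initial registers and the state path up to $t$. Let $\mathbb Q$ agree with $\mathbb P$ up to $t_0$ and continue the path by an independent Brownian motion with covariance $\Sigma$. Under both laws, the same program computes $u$ from the path. The law of a standard Brownian motion plus an adapted drift $\int\theta_r\,dr$ has relative entropy at most $\frac12\mathbb E\int\|\theta_r\|^2dr$ with respect to Wiener measure [17, Prop. 1]. Applying this conditionally on $\mathcal F_{t_0}$, and then Pinsker's inequality, yields
$$
\|\mathbb P-\mathbb Q\|_{\rm TV}\le\tfrac12\Big(\mathbb E\int_{t_0}^t\|\sigma^{-1}b_r\|^2dr\Big)^{1/2}. \tag{6}
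$$

**Proof of Lemma 1.** Completing the square in Assumption 1(ii) and applying Itô's formula gives
$$
\mathbb E\int_0^T\big(c(x_t)+\|u_t\|_R^2\big)dt=TJ^\star+\mathbb E\int_0^T\|v_t\|_R^2dt+V(0)-\mathbb EV(x_T).
$$
The last term is bounded in $T$, which proves the identity. Let $x^\star$ be the stationary optimal closed loop driven by the same noise. By Assumption 1(iii) and boundedness of $g$,
$$
\tfrac{d}{dt}\|x_t-x_t^\star\|_\Pi^2\le-\lambda\|x_t-x_t^\star\|_\Pi^2+C\|v_t\|_R^2. \tag{7}
$$
Hence $\langle\mathbb E\|x_t-x_t^\star\|^2\rangle\le C\mathcal E$. Both inequalities follow, since $x_t^\star\sim\mu$, $b_t=f^\star(x_t)+g(x_t)v_t$, and $f^\star$ grows at most linearly. ∎

Estimate (6) applies to bounded quantities. We therefore define
$$e^M(K,s)=\inf\ \mathbb E\min\{\|KZ-y-\Psi(Z)\|_R^2,\,M\},$$
over all $y$ and all routines of length $s$, bounded or not. This function is Lipschitz in $K$ and nondecreasing in $M$.

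**Lemma 3.** $\lim_{M\to\infty}e^M(K,s)\ge e(K,3s)$.

*Proof.* Let $M=16^N$. Choose $Y=y+\Psi(Z)$ such that $X=\|KZ-Y\|_R$ satisfies $\mathbb E\min\{X^2,M\}\le e^M(K,s)+1/N$. The right side is at most $|K|^2+1$. Since
$$\sum_{j=N+1}^{2N}4^j\,\mathbf 1\{X>2^j\}\le\tfrac43\min\{X^2,M\},$$
some $\rho=2^j$ in this range has $\rho^2\Pr(X>\rho)\le C/N$.

Choose $c_R$ with $\|\cdot\|_\infty\le c_R\|\cdot\|_R$, and obtain $Y'$ by saturating each coordinate of $Y$ at $\pm2c_R\rho$. On the event $\{X\le\rho,\ \|KZ\|_R\le\rho\}$, we have $Y'=Y$ and $X^2\le M$. The complement contributes at most
$$C\rho^2\Pr(X>\rho)+C\,\mathbb E\big[\|KZ\|_R^2\,\mathbf 1\{\|KZ\|_R>\rho\}\big]$$
to $\mathbb E\|KZ-Y'\|_R^2$, and this tends to zero as $N\to\infty$.

Finally, $Y'$ is the saturation of $y$ plus a bounded routine of length $3s$. To obtain that routine, replace each write by an accumulation in a register. At each leaf, use one saturation and one write for each of the at most $s$ coordinates that were touched. ∎

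**Proof of Lemma 2.** Passing to a subsequence, we may assume that $F\mathcal E$ is bounded. Put $t_0=t-qh$, $K_0=D\pi^\star(x_{t_0})$, and
$$\tilde v_t=u_t-\pi^\star(x_{t_0})-K_0(x_t-x_{t_0}).$$
By (5) and Lemma 1, $\langle\mathbb E\|v_t-\tilde v_t\|_R^2\rangle=O(h^2)$.

Under $\mathbb Q$, the vector $Z=(x_t-x_{t_0})/\sqrt{qh}$ has law $\mathcal N(0,\Sigma)$. It is independent of the past and of the Brownian bridge on $[t_0,t]$. Conditionally on these, the state path has the form in Definition 3, with $z=Z/\sqrt{qh}$. Absorbing scale factors into the reads and writes,
$$\tilde v_t/\sqrt{qh}=y+\Psi(Z)-K_0Z$$
for a constant $y$ and a routine of length $s$. Therefore
$$
\frac{\mathbb E\|\tilde v_t\|_R^2}{qh}\ \ge\ \mathbb E\min\Big\{\frac{\|\tilde v_t\|_R^2}{qh},M\Big\}\ \ge\ \mathbb E\,e^M(K_0,s)-M\|\mathbb P-\mathbb Q\|_{\rm TV}.
$$
By (6) and Lemma 1, the last term has time average $O(M\sqrt h)$. Lemma 1, applied to $\varphi=e^M(D\pi^\star(\cdot),s)$, and Minkowski's inequality now give
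$$\liminf F\mathcal E\ge q\int e^M(D\pi^\star(x),s)\,\mu(dx).$$
Let $M\to\infty$, and use monotone convergence and Lemma 3. ∎

**Proof of Theorem 1.** For $t\notin h\mathbb Z$, the interval $(t-(s+1)h,t]$ contains exactly $s$ complete ticks. Run any program on the path of Definition 3 with $q=s+1$. Everything done before these ticks is independent of $z$. In particular, an instruction already under way can be replaced by a constant assignment or by its known branch. During the $s$ ticks, each read returns an affine function of one coordinate of $z$. Keeping only the writes that affect time $t$ gives a routine of length $s$.

Thus every program is $(s+1,s)$-limited, and Lemma 2 gives $\liminf F\mathcal E^\star(F)\ge(s+1)\bar e(3s)$ for all $s$. For any $s'$, the choice $s=\lfloor s'/3\rfloor$ makes this at least $(s'+1)\bar e(s')/3$. ∎

**Proof of Theorem 2.** Fix $\eta\in(0,1)$ and run the solver with accuracy $\varepsilon=h^{2/3}$.

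*Routines.* The values of $\hat K$ lie in a bounded set that does not depend on $h$. Cover it by finitely many disjoint boxes of $|\cdot|$-diameter at most $\eta$. For each box, with center $K_c$, and each $l<L$, choose a routine $\Psi$ that attains $e(K_c,s_l)$ within $\eta$. Set $\Psi_l(z)=(\Psi(z)-\Psi(-z))/2$. This removes the offset $y$, does not increase the error, and makes $\Psi_l$ odd. By the Lipschitz property of $\sqrt e$, if $\hat K$ lies in the box and $K$ is any value of $D\pi^\star$, then
$$
\mathbb E\|KZ-\Psi_l(Z)\|_R^2\le e(K,s_l)+C_0(\eta+|K-\hat K|), \tag{8}
$$
with $C_0>0$ independent of $\eta$. The planner finds the box by finitely many sign tests. Its message consists of $\hat K$ and the outcomes of these tests.

*Schedule.* A job of layer $l<L$ runs a routine twice. In each run, every read becomes two reads and an affine operation, and at most $s_l$ registers are restored afterwards. The job takes at most $8s_l$ ticks. Layer $L$ takes at most $3n+2mn\le8s_L$ ticks. Put
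$$e_l=\bar e(s_{l-1})+C_0\eta,\qquad\Lambda=\sum_{l=1}^L\sqrt{s_le_l},$$
and let $p_l$ be the least power of two that is at least $16\Lambda\sqrt{s_l/e_l}$. The $p_l$ are nondecreasing, and
$$
\sum_{l=1}^L\frac{8s_l}{p_l}\le\frac12,\qquad\sum_{l=1}^L2p_le_l\le64\Lambda^2. \tag{9}
$$
The planner needs $O(h^{-1/3})$ ticks. Let $p_{L+1}\ge p_L$ be a power of two of that order which is at least twice the planner's job length. Then $\tau_{L+1}=O(\varepsilon)$. Preemptible periodic tasks with total utilization at most one can be scheduled so that every job ends within its period [18].

Since the periods divide one another, $t_{l+1}$ is constant on each hold interval of layer $l$. Hence (2) defines an $(L+1)$-layer controller. We take $u_t=0$ for $t<4\tau_{L+1}$. The planner message used by layer $l$ was computed from the state at a time $\theta_l\in[t-4\tau_{L+1},t_{L+1}]$.

*Stability.* Let $X_t=1+\sup_{r\le t}\mathbb E\|x_r\|^2$, which is finite by induction over the ticks. By (2), $\mathbb E\|b_r\|^2\le CX_t$ for $r\le t$. State increments within $[t-4\tau_{L+1},t]$ therefore have second moment at most $C\varepsilon X_t$. Since $\hat K$ and the $\Psi_l$ are bounded and $\pi^\star$ is Lipschitz, $\mathbb E\|v_t\|^2\le C\varepsilon X_t$ after start-up. During start-up, $\mathbb E\|v_t\|^2\le C$.

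Inequality (7) now gives $X_t\le C+C\varepsilon X_t$. For large $F$, it follows that $X_t\le C$, that the controller is stabilizing, and that $\mathcal E=O(\varepsilon)$.

*Performance.* The matrix $\hat K(x_{\theta_L})-D\pi^\star(x_{t_{L+1}})$ is bounded, $\mathcal F_{t_{L+1}}$-measurable, and $O(\sqrt\varepsilon)$ in $L^2$. Its product with $x_{t_L}-x_{t_{L+1}}$ is $O(\varepsilon)$ in $L^2$, by independence for the Brownian part and boundedness for the drift part. By (5), the first two terms of (2) thus sum to $\pi^\star(x_{t_L})+O_{L^2}(\varepsilon)$.

Set $K=D\pi^\star(x_{t_L})$ and $Z_l=(x_{t_l}-x_{t_{l+1}})/\sqrt{\Delta_l}$. A second application of (5) gives $v_t=\sqrt h\,G_t+O_{L^2}(\varepsilon)$, where
$$
\sqrt h\,G_t=-K(x_t-x_{t_1})+\sum_{l<L}\sqrt{\Delta_l}\,\big(\Psi_l(Z_l)-KZ_l\big). \tag{10}
$$
The remainder is negligible because $\varepsilon^2=o(h)$.

Since $t-t_L=O(h)$, the norm $\|G_t\|$ is at most the sum of a variable bounded in $L^4$ and one that is $O(\sqrt h)$ in $L^2$. Hence $\mathbb E(\|G_t\|_R^2-M)_+\le C/M+Ch$. Using (6) with $t_0=t_L$ and $M=h^{-1/4}$, we obtain
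$$\mathbb E\|G_t\|_R^2\le\mathbb E_{\mathbb Q}\|G_t\|_R^2+O(h^{1/4}).$$

Under $\mathbb Q$, condition on the past up to $t_L$. This fixes $K$ and all the $\Psi_l$. The terms of (10) are then independent, and they are centered because the $\Psi_l$ are odd. We have $t-t_1\le2\tau_1$, $\Delta_l\le2\tau_{l+1}$, and $\mathbb E|K-\hat K(x_{\theta_l})|=O(\sqrt\varepsilon)$. So (8) gives, uniformly in $t$,
$$
\mathbb E_{\mathbb Q}\|G_t\|_R^2\le\sum_{l=1}^L2p_l\big(\mathbb E\,e(K,s_{l-1})+C_0\eta\big)+o(1).
$$
Replacing $K$ by $D\pi^\star(x_t)$ changes the right side by $O(\sqrt h)$. Lemma 1 and (9) then yield $\limsup F\mathcal E\le64\Lambda^2$. Letting $\eta\to0$ proves (4).

If $\pi^\star(x)=Kx$, take $\hat\pi=\pi^\star$ and $\hat K=K$. The first two terms of (2) sum to $Kx_{t_L}$, which layer $L$ computes by itself. ∎

## Appendix B. Proofs for Compute Constrained LQR

Write $N_l=p_1+\dots+p_l$, with $N_0=0$ and $p_{L+1}=\infty$. For the lower bounds in Theorem 3 and Proposition 1, we may enlarge the instruction set so that every Borel function of finitely many registers takes one tick.

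**Lemma 4.** Let $m=1$, with this enlarged instruction set. Every $L$-layer controller, and every dynamic one, is $(q,3N_l)$-limited for all $0\le l\le L$ and all integers $1\le q\le p_{l+1}$.

*Proof.* A result held by layer $j$ at time $r$ comes from a job released in $(r-2\tau_j,r-\tau_j]$. So the results of layers $j>l$ held at times up to $t$ do not depend on the vector $z$ of Definition 3. This settles the case $l=0$.

For a controller as in Definition 1, follow the messages backwards from $u_t$ through layers $1,\dots,l$. The layer index increases at every step. Every job encountered was therefore released after $t-2N_lh$ and completed by $t$. Running these jobs from slowest to fastest gives a routine of length $2N_l$.

For a dynamic controller, $u_t$ is a Borel function of the at most $N_l$ coordinates of $z$ read by layers $1,\dots,l$. It is computed by a routine of length $N_l+2\le3N_l$. ∎

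**Proof of Theorem 3.** Split the coordinates into groups $j=0,\dots,L$ of sizes $d^j$, and set $k_i=d^{-j}$ on group $j$. Let $A$ be diagonal with distinct entries in $[-2,-1]$. Take $B=k$, $R=1$, $\sigma=I$, and $Q=-2A+kk^\top$. The pair $(A,B)$ is controllable, the Riccati solution is $I$, and $K=-k^\top$. Since $\|k\|_2^2<2$, the symmetric matrix $A-kk^\top$ has its spectrum in $[-4,-1]$.

*Upper bound.* Let $s_l=3(1+d+\dots+d^{l-1})\le6d^{l-1}$ for $l=1,\dots,L+1$, so that $s_{L+1}=S$. Reading, saturating, and writing groups $0,\dots,l-1$ shows that
$$\bar e(s_l)\le\sum_{j\ge l}d^{-j}\le2d^{-l},$$
and this also holds for $l=0$. Hence $s_l\,\bar e(s_{l-1})\le12$. Theorem 2, with $L+1$ layers, gives the bound $768(L+1)^2$.

*Lower bound.* A routine of length $s$ reads at most $s$ coordinates, possibly adaptively. Given what it has read, the other coordinates are independent standard Gaussians. Counting unread coordinates in group $j$ gives
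$$
\bar e(s)\ge d^{-j}/2\qquad\text{whenever }s\le d^j/2,\quad 0\le j\le L. \tag{11}
$$

Suppose that $L$-layer controllers, or dynamic ones, satisfy $F\mathcal E\le\gamma:=d/72$ along a sequence $F\to\infty$. Pass to a subsequence on which each $p_l$ is either constant or tends to infinity. We show by induction that $p_l$ is constant and at most $2\gamma d^{l-1}$.

Assume this for all indices up to $l$, where $0\le l\le L$. Then $9N_l\le36\gamma d^{l-1}=d^l/2$. For every fixed integer $q\le\lim p_{l+1}$, Lemmas 2 and 4 and (11) give
$$\gamma\ge q\,\bar e(9N_l)\ge q\,d^{-l}/2 .$$
For $l<L$, this completes the induction step. For $l=L$, the integer $q$ is arbitrary, which is a contradiction. The lower limit of $F\mathcal E$ is therefore at least $d/72$. Since $n\le2d^L$, this is at least $n^{1/L}/144$. ∎

**Proof of Proposition 1.** *Upper bound.* Order the $|k_i|$ decreasingly, put $k_i=0$ for $i>n$, and take $s_l=3\min\{2^l-1,n\}$. Then
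$$\bar e(s_{l-1})\le\sum_{i\ge2^{l-1}}k_i^2\le\sum_{j\ge l-1}2^jk_{2^j}^2 .$$
It follows that
$$
\sum_l\sqrt{s_l\,\bar e(s_{l-1})}\le\sqrt3\sum_l2^{l/2}\sum_{j\ge l-1}2^{j/2}|k_{2^j}|\le C\sum_j2^j|k_{2^j}|\le2C\|k\|_1
$$
with $C$ universal, and Theorem 2 applies.

*Lower bound.* Assume that $F\mathcal E$ is bounded. Fix an integer $q$, and use $t_0$, $\tilde v_t$, and $\mathbb Q$ from the proof of Lemma 2. Let $\rho_i$ be the start of the last tick completed by $t$ that reads sensor $i$. If there is no such tick starting after $t_0$, let $\rho_i=t_0$. Put
$$a_i(t)=(t-\rho_i)/h,\qquad Y_t=\sum_ik_i^2a_i(t)\le q\|k\|_2^2 .$$

Given the past up to $t_0$, whether the program follows a given branch up to $t$ is determined by the segments of the $x_i$ on $[t_0,\rho_i]$, with the $\rho_i$ of that branch. These segments also determine $u_t$. Under $\mathbb Q$, the coordinates are independent Brownian motions. Conditionally on the past, the branch, and these segments, $\tilde v_t/\sqrt h$ is therefore Gaussian with variance $Y_t$.

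Shifting a centered Gaussian cannot decrease its truncated second moment. Hence
$$\mathbb E_{\mathbb Q}\min\{\tilde v_t^2/h,M\}\ge\mathbb E_{\mathbb Q}Y_t-\epsilon_M,$$
where $\epsilon_M\to0$ as $M\to\infty$, uniformly in $t$ and $F$. Both variables are bounded, so (6) transfers this inequality to $\mathbb P$, with an error whose time average is $O(\sqrt h)$ for fixed $M$.

Now consider a block of $q$ ticks in which sensor $i$ is read $\nu_i$ times, so that $\sum_i\nu_i\le q$. These reads cut the block into at most $\nu_i+1$ intervals. On each of them, $a_i$ is at least the elapsed time in ticks. The block average of $a_i$ is thus at least $q/(2(\nu_i+1))$. By Cauchy–Schwarz, the block average of $Y_t$ is at least $q\|k\|_1^2/(2(q+n))$ on every sample path. Let $F$, then $M$, then $q$ tend to infinity.

*One layer.* Suppose that $F\mathcal E\le\gamma$ along a sequence. Lemmas 2 and 4 with $l=0$ give a subsequence on which $p_1$ is constant and $p_1\|k\|_2^2\le\gamma$. With $l=1$, they give $\bar e(9p_1)=0$. If no $k_i$ vanishes, this requires $9p_1\ge n$. ∎

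**Proof of Theorem 4.** All constants in this proof are universal. Write $\delta=1/(4\omega)$, $D=D(F)$, $\bar x=\sigma^{-1}x$, and $\bar v=R^{1/2}v$. Then
$$d\bar x_t=\bar A\bar x_t\,dt+dW_t+\bar B\bar v_t\,dt .$$
A linear straight-line program produces $u_t=\text{const}+\int_0^tU(t,r)\,dx_r$. Here $U(t,r)$ is its deterministic response at time $t$ to a step in the state at time $r$. Put $H(t,r)=R^{1/2}(U(t,r)-K)\sigma$. Variation of constants gives
$$
\bar v_t=\text{const}+\int_0^t\Phi(t,r)\,(dW_r+\bar B\bar v_r\,dr), \tag{12}
$$
where
$$\Phi(t,r)=H(t,r)+\int_r^tH(t,r')\bar Ae^{\bar A(r'-r)}dr' .$$

*(i)* Only complete ticks in $[r,t]$ respond to a step at $r$. Hence $\|H(t,r)\|_{\rm F}^2\ge e_{\rm lin}(\lfloor(t-r)F\rfloor)$. Let $\|\cdot\|_\delta$ be the $L^2$ norm over $r\in[t-\delta,t]$ of the Frobenius norm. Then $\|H\|_\delta^2\ge D$. Young's inequality gives $\|\Phi-H\|_\delta\le(e^{1/4}-1)\|H\|_\delta$, so $\|\Phi\|_\delta\ge0.7\sqrt D$.

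The part of (12) before $t-\delta$ is orthogonal to the stochastic integral over $[t-\delta,t]$. Bounding the remaining drift term by Cauchy–Schwarz,
$$
(\mathbb E\|\bar v_t\|^2)^{1/2}\ge\|\Phi\|_\delta\,(1-\sqrt{\zeta_t}),\qquad\zeta_t=\beta\int_{t-\delta}^t\mathbb E\|\bar v_r\|^2dr .
$$
Suppose that $\mathcal E\le\omega/(8\beta)$. Then $\langle\zeta_t\rangle\le\beta\delta\mathcal E\le1/32$, so the times with $\zeta_t\le1/16$ have lower density at least $1/2$. At those times, $\mathbb E\|\bar v_t\|^2\ge(0.7\cdot0.75)^2D\ge D/4$. Therefore $\mathcal E\ge D/8$.

*(ii)* Let $K_0=0$. For $1\le l\le L$, choose a matrix $K_l$ computed by a linear routine of length $2^l$, with $|K-K_l|^2\le e_{\rm lin}(2^l)+D/\delta$. Apply
$$u_t=\sum_{l=1}^L(K_l-K_{l-1})\,x_{t_l},\qquad\tau_l=2^{l-2}/F,$$
with $x_r=0$ for $r<0$. At speed $12LF$, layer $l$ has a period of $3L2^l$ ticks. It needs at most $3\cdot2^l$ of them, including register resets, so the layers are schedulable [18].

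At lag $a$, we have $U(t,t-a)=K_j$, where $j$ is the largest index with $t_j\ge t-a$, or zero if there is none. If $j<L$, then $a<2\tau_{j+1}$, so $aF<2^j$. If $j=L$, then $e_{\rm lin}(2^L)\le e_{\rm lin}(\lfloor\delta F\rfloor)$, because $2^L\ge\min(S,F/\omega)$. In either case,
$$
\|H(t,t-a)\|_{\rm F}^2\le\psi(a)^2:=e_{\rm lin}(\lfloor\min(a,\delta)F\rfloor)+D/\delta .
$$
The function $\psi$ is nonincreasing, with $\psi(\delta)^2\le8\omega D$ and $\int_0^{1/\omega}\psi^2\le8D$.

Since $2\tau_L\le1/\omega$, the kernel $H$ equals $H_\infty=R^{1/2}(K_L-K)\sigma$ at all lags above $1/\omega$, and $\|H_\infty\|_{\rm F}\le\psi(\delta)$. Split $H=H_\infty+(H-H_\infty)$ in the formula for $\Phi$. The first part contributes $H_\infty e^{\bar Aa}$. The second is bounded by $2\psi$ and vanishes at lags above $1/\omega$. Using $\alpha\le\omega$, we obtain
$$
\|\Phi(t,t-a)\|_{\rm F}\le\phi(a):=2\psi(a)\mathbf 1\{a\le1/\omega\}+C\kappa\sqrt{\omega D}\,e^{-\alpha a}.
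$$
Thus $\|\phi\|_{L^2}^2\le C\chi D$ and $\|\phi\|_{L^1}^2\le C\chi D/\alpha$.

The constant in (12) is zero for this controller. The finite quantity $X_T=\sup_{t\le T}(\mathbb E\|\bar v_t\|^2)^{1/2}$ therefore satisfies
$$X_T\le\|\phi\|_{L^2}+\sqrt\beta\,\|\phi\|_{L^1}X_T .$$
For $c_0$ small enough, the last coefficient is at most $1/2$, so $X_T^2\le C\chi D$ for all $T$. Since $\bar A$ is Hurwitz, the controller is stabilizing, and Lemma 1 gives (ii).

For the final assertion, the assumed gap satisfies $\epsilon<\omega/(8\beta)$. Part (i) then gives $D\le8\epsilon$, and part (ii) applies. ∎
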